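\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\bf A short proof of the reconstruction error bound for the kernel learning of Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The external and interaction potentials of a Wasserstein gradient flow can be estimated by kernel ridge regression from mesh samples of one density trajectory. We give a short proof of the total reconstruction error theorem of Hu, Ortega, and Yin for this estimator. It combines a known resolvent identity, the rectangle rule for a scalar function, and Taylor's formula. Under the same regularity and source hypotheses, the discretization term improves from $\lambda^{-3/2}h^{1/2}$ to $\lambda^{-1}h$, where $\lambda$ is the regularization parameter and $h$ is the mesh size. The convergence rates and their range of validity improve as well. The printed statement needs corrections to its endpoint differences and to two constants, which we specify and justify.
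\end{abstract}

\section{Introduction}

A density driven by an internal energy $U$, an external potential $V$, and an interaction potential $W$ evolves according to the \emph{Wasserstein gradient flow}
\begin{equation}\label{flow}
\partial_t\rho=\partial_x\big(\rho\,\partial_x(U'(\rho)+V+W*\rho)\big).
\end{equation}
Suppose that $U$ is known and that $\rho$ is observed at $L$ times and $N$ points, with steps $\Delta t$ and $\Delta x$. The unknown pair $\theta=(V,W)$ enters \eqref{flow} through the linear operator
\[
A(\phi,\psi):=\partial_x\big(\rho\,\partial_x(\phi+\psi*\rho)\big).
\]
Hu, Ortega, and Yin \cite{HOY} discretize $A$ and define an estimator $\widehat\theta$ by ridge regression, with parameter $\lambda$, in a product of reproducing kernel Hilbert spaces (RKHSs).

Write $B=A^*A$ and $h=\Delta x+\Delta t$. Their main result \cite[Theorem 4.10]{HOY} asserts that, if $\theta$ is in the range of $B^\gamma$ for some $\gamma\in(0,1)$, then
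\begin{equation}\label{original}
\begin{aligned}
\|\widehat\theta-\theta\|\le{}&\lambda^\gamma\|B^{-\gamma}\theta\|+\frac{C_3h+C_4\|\theta\|^2\Delta x}{\lambda}\\
&+\Big(1+\kappa\sqrt{2TC_T/\lambda}\Big)\frac{\|\theta\|}{\lambda}\big(C_2(\Delta x)^{1/2}+C_1h^{1/2}\big),
\end{aligned}
\end{equation}
with nonnegative constants independent of $\lambda$ and of the mesh. For $\lambda\asymp N^{-\alpha}$, $L\asymp N^\beta$, and $m:=\min\{1,\beta\}$, they deduce the rate
\begin{equation}\label{original-rate}
\|\widehat\theta-\theta\|=O\big(N^{-\min\{\alpha\gamma,\,(m-3\alpha)/2\}}\big),\qquad 0<3\alpha<m.
\end{equation}
Their proof introduces an auxiliary discrete minimization problem and compares it with both the continuous and the empirical problem. This takes five lemmas and two intermediate theorems, which rest on explicit adjoint formulas and on a differentiated, twice-convolved kernel in four variables.

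These steps can be avoided. The self-adjoint operator $B$ and its empirical version can be compared directly through their quadratic forms, which are a scalar integral and a perturbed Riemann sum. The only other quantity to estimate is the residual of the true pair in the discrete equation.

\paragraph{Main results and structure of the paper.}
\begin{enumerate}
\item Section~\ref{setting} defines the estimator and reduces its error to the two quantities just described (Proposition~\ref{reduction}).

\item Section~\ref{bounds} bounds them and obtains, in Theorem~\ref{main},
\[
\|\widehat\theta-\theta\|\le\lambda^\gamma\|B^{-\gamma}\theta\|+\frac{C_3h+C_1\|\theta\|\min\{1,h\}}{\lambda}.
\]
This implies \eqref{original} term by term. The same computation gives the rate $O(N^{-\alpha\gamma})$ whenever $\alpha\max\{1,\gamma+\frac12\}\le m$, which contains \eqref{original-rate}. The two calculus lemmas involved are proved in Appendix~\ref{proofs}.

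\item Read literally, \cite[Theorem 4.10]{HOY} is false: its difference quotients extend $\rho$ by zero past the last mesh points, while its proof uses their first-order accuracy at every node. We take backward differences at those points. We also restore a chain-rule factor in $C_3$ and correct an exponent in $C_1$. Remark~\ref{corrections} lists these changes, and Appendix~\ref{examples} gives counterexamples to the printed version.
\end{enumerate}

\paragraph{Related work.}
Estimating the discretization error of Tikhonov regularization through a perturbation of $A^*A$ is an established method; see De Vito, Rosasco, and Caponnetto \cite{DRC} and Nair and Pereverzev \cite{NP}. The closest antecedent of our argument is due to Nair \cite{Nair}. Proposition~\ref{reduction} is a minor variant of his Theorem 8, with essentially the same proof, and he also passes to quadratic forms in his Theorem 4. We claim no novelty for these two ideas.

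Riemann-sum estimates for learning interaction kernels appear in the work of Lang and Lu \cite{LL}, on which \cite{HOY} draws. For finite-dimensional Hamiltonian systems, a kernel estimate in which data errors are amplified by $\lambda^{-1/2}$ is given in \cite{HMOV}. Our contribution is to show that Nair's inequality, applied once to the fully discrete operator, reduces the theorem of \cite{HOY} to two pointwise computations. Apart from basic spectral theory, the only result used without proof is the derivative reproducing property \cite{Zhou}.

\section{Kernel ridge regression for the gradient flow}\label{setting}

\subsection{The setting and the estimator}

Let $\Omega=[a,b]$ and $Q=[0,T]\times\Omega$, so that $|Q|=T|\Omega|$. The space $C^{i,j}(Q)$ consists of the functions whose derivatives $\partial_t^{i'}\partial_x^{j'}$, with $i'\le i$ and $j'\le j$, are continuous. Norms of differentiable functions are maxima of the sup norms of the derivatives involved. Using sums instead would only enlarge our constants.

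We work under the regularity hypotheses of \cite[Section 4]{HOY}.
\begin{itemize}
\item $K_1,K_2$ are Mercer kernels of class $C^6$. The first is defined on $\Omega$. The second is defined on a compact interval containing $\Omega-\Omega$, so that $(\psi*\rho)(t,x)=\int_\Omega\psi(x-y)\rho(t,y)\,dy$ makes sense. We set $\mathcal H=\mathcal H_{K_1}\times\mathcal H_{K_2}$, with $\|(\phi,\psi)\|^2=\|\phi\|_{\mathcal H_{K_1}}^2+\|\psi\|_{\mathcal H_{K_2}}^2$.
\item The density $\rho\in C^{2,2}(Q)$ is nonnegative, has mass at most one on $\Omega$ at each time, and solves \eqref{flow} classically, with $\theta=(V,W)\in\mathcal H$.
\item The function $q:=\partial_x[U'(\rho)]=U''(\rho)\partial_x\rho$ is bounded. This holds when $U\in C_b^2(\mathbb R)$, as assumed in \cite{HOY}.
\end{itemize}
We abbreviate
\begin{gather*}
M_0=\|\rho\|_{C^{0,1}}\ \le\ M_1=\|\rho\|_{C^{1,2}}\ \le\ M_2=\|\rho\|_{C^{2,2}},\qquad D=|\Omega|\,\|\partial_t\rho\|_\infty,\\
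k=\|K_1\|_{C^6}^{1/2}+\|K_2\|_{C^6}^{1/2},\qquad \kappa=\sqrt2\,k,\qquad E=|Q|k^2M_1^3.
\end{gather*}
Thus $\kappa$ is the quantity $\kappa_1+\kappa_2$ of \cite{HOY}.

For $N,L\ge2$, let $\Delta x=|\Omega|/N$ and $\Delta t=T/L$. The nodes are $(t_l,x_n)=(l\Delta t,a+n\Delta x)$, with $1\le l\le L$ and $1\le n\le N$. Let $\delta_t\rho$ and $\delta_x\rho$ be the forward difference quotients, replaced by backward ones at $l=L$ and at $n=N$, respectively. By the mean value theorem and Taylor's formula,
\begin{equation}\label{taylor}
|\delta_x\rho|\le M_0,\qquad |\delta_x\rho-\partial_x\rho|\le\tfrac12M_1\Delta x,\qquad |\delta_t\rho-\partial_t\rho|\le\tfrac12M_2\Delta t.
\end{equation}
For $v=(\phi,\psi)\in\mathcal H$, put $p_v=\phi+\psi*\rho$. The observation operator, its mesh version, and the data are
\[
Av=\partial_x\rho\,\partial_xp_v+\rho\,\partial_x^2p_v,\qquad
A^\delta v=\delta_x\rho\,\partial_xp_v+\rho\,\partial_x^2p_v,\qquad
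f^\delta=\delta_t\rho-q\,\delta_x\rho-\rho\,\partial_xq.
\]
As in \cite{HOY}, the convolution, $q$, and $\partial_xq$ are evaluated exactly. The target spaces of $A$ and $A^\delta$ carry the Hilbert norms
\[
\|u\|_\rho^2=\int_Q\rho u^2\,dx\,dt,\qquad \|u\|_\delta^2=\Delta x\,\Delta t\sum_{l,n}(\rho u^2)(t_l,x_n),
\]
where nodes with $\rho=0$ are discarded. For $\lambda>0$, the \emph{kernel estimator} is
\begin{equation}\label{estimator}
\widehat\theta=(\widehat V_{\lambda,NL},\widehat W_{\lambda,NL}):=\operatorname*{arg\,min}_{v\in\mathcal H}\big\{\|A^\delta v-f^\delta\|_\delta^2+\lambda\|v\|^2\big\}.
\end{equation}

\subsection{An operator identity for the error}

The derivative reproducing property \cite{Zhou} reads as follows. If $K$ is a $C^{2s}$ Mercer kernel on a compact interval, then every $\phi\in\mathcal H_K$ is of class $C^s$ and, for $j\le s$, one has $\partial_x^jK(x,\cdot)\in\mathcal H_K$ and $\phi^{(j)}(x)=\langle\phi,\partial_x^jK(x,\cdot)\rangle$.

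In particular $\|\partial_x^jK(x,\cdot)\|^2=(\partial_x^j\partial_y^jK)(x,x)$, so $|\phi^{(j)}|\le\|K\|_{C^{2s}}^{1/2}\|\phi\|$. Taking $s=3$ and differentiating under the convolution integral, we get
\begin{equation}\label{derivatives}
|\partial_x^jp_v|\le k\|v\|,\qquad|\partial_t\partial_x^jp_v|\le Dk\|v\|,\qquad 0\le j\le3.
\end{equation}
Together with \eqref{taylor}, this gives
\begin{equation}\label{sup}
|Av|\le2kM_0\|v\|,\qquad |A^\delta v|\le2kM_0\|v\|.
\end{equation}
Hence $B=A^*A$ and $B^\delta=A^{\delta*}A^\delta$ are bounded, self-adjoint, positive semidefinite operators on $\mathcal H$.

\begin{proposition}[{\bf Error reduction}, after {\cite[Theorem 8]{Nair}}]\label{reduction}
Let $w=(B+\lambda)^{-1}\theta$ and $r=f^\delta-A^\delta\theta$. Then
\[
\|\widehat\theta-\theta\|\le\big(\lambda+\|B-B^\delta\|\big)\|w\|+\min\Big\{\frac{\|A^\delta\|}{\lambda},\frac1{2\sqrt\lambda}\Big\}\|r\|_\delta.
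\]
\end{proposition}

\begin{proof}
Let $R=(B^\delta+\lambda)^{-1}$, so that $\|R\|\le1/\lambda$. The strictly convex quadratic problem \eqref{estimator} has the unique solution $\widehat\theta=RA^{\delta*}f^\delta=\theta-\lambda R\theta+RA^{\delta*}r$. Substituting $\theta=(B^\delta+\lambda)w+(B-B^\delta)w$ in the middle term gives
\[
\widehat\theta-\theta=-\lambda w-\lambda R(B-B^\delta)w+RA^{\delta*}r.
\]
Finally, $\|RA^{\delta*}\|\le\|A^\delta\|/\lambda$, and $\|RA^{\delta*}\|^2=\|RB^\delta R\|\le\sup_{\sigma\ge0}\sigma/(\sigma+\lambda)^2=1/(4\lambda)$.
\end{proof}

\section{Error bounds for the kernel estimator}\label{bounds}

\subsection{The operator error and the residual}

The first lemma comes from the rectangle rule for the function $\rho(Av)^2$. The second comes from subtracting \eqref{flow} from its discrete version. Both are proved in Appendix~\ref{proofs}.

\begin{lemma}[{\bf Operator error}]\label{operator}
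We have $\|B-B^\delta\|\le(12+4D)E\min\{1,h\}$.
\end{lemma}

\begin{lemma}[{\bf Residual}]\label{residual}
At every node, $|r|\le\frac12M_2(1+\|q\|_\infty)h+2kM_1\|\theta\|\min\{1,h\}$.
\end{lemma}

\subsection{The total reconstruction error}

The \emph{source condition} requires that $\theta=B^\gamma\zeta$ for some $\gamma\in(0,1)$ and $\zeta\in\mathcal H$. We write $B^{-\gamma}\theta$ for the $\zeta$ of least norm. Define
\begin{equation}\label{constants}
\begin{gathered}
C_1=2|Q|\kappa^2(4+D)M_1^3=(16+4D)E,\qquad C_3=|Q|\kappa M_0^2M_2(1+\|q\|_\infty),\\
C_5=|Q|^{1/2}M_2^{3/2}\big(1+\|q\|_\infty+\kappa\|\theta\|\big).
\end{gathered}
\end{equation}

\begin{theorem}[{\bf Total reconstruction error}]\label{main}
In the setting of Section~\ref{setting}, suppose that $\theta$ satisfies the source condition. Then, for all $\lambda>0$ and $N,L\ge2$,
\begin{align}
\|\widehat\theta-\theta\|&\le\lambda^\gamma\|B^{-\gamma}\theta\|+\frac{C_3h+C_1\|\theta\|\min\{1,h\}}{\lambda},\label{first}\\
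\|\widehat\theta-\theta\|&\le\Big(1+\frac{C_1h}{\lambda}\Big)\lambda^\gamma\|B^{-\gamma}\theta\|+\frac{C_5h}{\sqrt\lambda}.\label{second}
\end{align}
In particular, \eqref{original} holds with $C_1,C_3$ as in \eqref{constants} and any $C_2,C_4,C_T\ge0$.

Let $\lambda\asymp N^{-\alpha}$ and $L\asymp N^\beta$, with $\alpha,\beta>0$, and put $m=\min\{1,\beta\}$. If $\alpha\max\{1,\gamma+\frac12\}\le m$, then
\begin{equation}\label{rate}
\|\widehat\theta-\theta\|=O(N^{-\alpha\gamma}).
\end{equation}
In particular, \eqref{original-rate} holds.
\end{theorem}

\begin{proof}
Since $\sigma^\gamma\lambda^{1-\gamma}\le\sigma+\lambda$ for $\sigma\ge0$, the spectral theorem gives
\begin{equation}\label{source}
\lambda\|w\|\le\lambda^\gamma\|B^{-\gamma}\theta\|,\qquad\lambda\|w\|\le\|\theta\|.
\end{equation}
The weights in $\|\cdot\|_\delta^2$ sum to at most $|Q|M_0$. Therefore \eqref{sup} and Lemma~\ref{residual} give
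\[
\|A^\delta\|\,\|r\|_\delta\le2k|Q|M_0^2\max|r|\le C_3h+4E\|\theta\|\min\{1,h\},\qquad\|r\|_\delta\le2C_5h.
\]
Insert these bounds, \eqref{source}, and Lemma~\ref{operator} into Proposition~\ref{reduction}. The first entry of the minimum yields
\[
\|\widehat\theta-\theta\|\le\lambda^\gamma\|B^{-\gamma}\theta\|+\frac{(12+4D)E\|\theta\|\min\{1,h\}}{\lambda}+\frac{C_3h+4E\|\theta\|\min\{1,h\}}{\lambda},
\]
which is \eqref{first}. The second entry, with $\|B-B^\delta\|\le C_1h$ and the first bound in \eqref{source}, yields \eqref{second}. Inequality \eqref{original} follows from \eqref{first} because $\min\{1,h\}\le h^{1/2}$.

Under the scaling assumptions, $h=O(N^{-m})$. The right-hand side of \eqref{second} is then
\[
O\big((1+N^{\alpha-m})N^{-\alpha\gamma}+N^{\alpha/2-m}\big),
\]
which is $O(N^{-\alpha\gamma})$ when $\alpha\le m$ and $\alpha(\gamma+\frac12)\le m$. Both conditions hold if $3\alpha<m$.
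\end{proof}

\begin{remark}[{\bf Corrections to the printed statement}]\label{corrections}
Our version of \eqref{original} differs from the printed one in three places.
\begin{enumerate}
\item[(i)] In \cite{HOY}, $\delta_t\rho=-\rho/\Delta t$ at $l=L$ and $\delta_x\rho=-\rho/\Delta x$ at $n=N$. Either convention can prevent convergence (Examples~\ref{ex-time} and~\ref{ex-space}). The proof of \cite[Lemma 4.6]{HOY} treats the quotients as first-order accurate at these nodes too. Our proof applies to any rule that satisfies \eqref{taylor} wherever $\rho>0$. This includes the periodic rule for periodic densities, and the printed spatial rule when $\rho(\cdot,b)=0$.
\item[(ii)] The printed $C_3$ has $\|U\|_{C_b^2}$ in place of $\|q\|_\infty=\|U''(\rho)\partial_x\rho\|_\infty$. With that value, \eqref{original} fails even after (i) is corrected (Example~\ref{ex-constant}).
\item[(iii)] The printed $C_1$ has $\kappa^{3/2}$ in place of $\kappa^2$. It is introduced in \cite[Lemma 4.4]{HOY} to bound the difference between $B$ and its quadrature. Multiplying both kernels by $s^2$ multiplies the norm of that difference by $s^2$ and $\kappa$ by $s$, so the exponent in that lemma must be $2$. We make no claim about \eqref{original} with the exponent $3/2$ when $\kappa>1$.
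\end{enumerate}
Changes (ii) and (iii) do not affect the dependence on $\lambda$, $N$, or $L$.
\end{remark}

\begin{remark}[{\bf Comparison of rates}]
Optimizing over $\alpha$ gives the exponent $m\gamma/(2\gamma+3)$ in \eqref{original-rate} and $m\gamma/\max\{1,\gamma+\frac12\}$ in \eqref{rate}. For $\gamma=\frac12$ and $L\asymp N$, the guaranteed rate improves from $N^{-1/8}$ to $N^{-1/2}$.
\end{remark}

\section{Conclusion}

Beyond the source condition, the reconstruction error is controlled by $\|B-B^\delta\|$ and $\|f^\delta-A^\delta\theta\|_\delta$, and both are $O(h)$ by elementary calculus. The flow equation is used only for the second quantity. Consequently, \eqref{second} holds for any data vector $f^\delta$ once its last term is replaced by $\|f^\delta-A^\delta\theta\|_\delta/(2\sqrt\lambda)$. Like \cite[Theorem 4.10]{HOY}, our theorem is stated for gradient flows. Its extension to Wasserstein Hamiltonian flows requires only a bound on the corresponding residual.

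\appendix

\section{Proofs of the two lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{operator}}

Since $B-B^\delta$ is self-adjoint,
\[
\|B-B^\delta\|=\sup_{\|v\|=1}\big|\|Av\|_\rho^2-\|A^\delta v\|_\delta^2\big|.
\]
Fix a unit vector $v$ and put $u=Av$. By \eqref{sup}, both squared norms lie in $[0,4E]$, which settles the case $h\ge1$. The product rule and \eqref{derivatives} give
\[
|u|\le2kM_1,\qquad|\partial_xu|\le4kM_1,\qquad|\partial_tu|\le2(1+D)kM_1,
\]
and hence
\[
|\partial_x(\rho u^2)|\le20k^2M_1^3,\qquad|\partial_t(\rho u^2)|\le(12+8D)k^2M_1^3.
\]
On the cell $[t_l-\Delta t,t_l]\times[x_n-\Delta x,x_n]$, the averages of $|x-x_n|$ and $|t-t_l|$ are $\Delta x/2$ and $\Delta t/2$. Summing over the cells, we obtain
\[
\big|\|u\|_\rho^2-\|u\|_\delta^2\big|\le E\big(10\Delta x+(6+4D)\Delta t\big).
\]
At each node, $|u-A^\delta v|\le\frac12kM_1\Delta x$ by \eqref{taylor} and \eqref{derivatives}, and $|u+A^\delta v|\le4kM_1$ by \eqref{sup}. Thus $\big|\|u\|_\delta^2-\|A^\delta v\|_\delta^2\big|\le2E\Delta x$. The two errors add up to at most $(12+4D)Eh$.\qed

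\subsection{Proof of Lemma \ref{residual}}

Equation \eqref{flow} reads $\partial_t\rho=(q+\partial_xp_\theta)\partial_x\rho+\rho\,\partial_x(q+\partial_xp_\theta)$. By the definitions of $f^\delta$ and $A^\delta$, it follows that
\begin{equation}\label{r}
r=(\delta_t\rho-\partial_t\rho)-(\delta_x\rho-\partial_x\rho)\,q-(\delta_x\rho-\partial_x\rho)\,\partial_xp_\theta.
\end{equation}
By \eqref{taylor}, the first two terms contribute at most $\frac12M_2(1+\|q\|_\infty)h$. For the third, use $|\partial_xp_\theta|\le k\|\theta\|$ and $|\delta_x\rho-\partial_x\rho|\le\min\{2M_0,\frac12M_1\Delta x\}\le2M_1\min\{1,h\}$.\qed

\section{Counterexamples to the printed statement}\label{examples}

These examples justify Remark~\ref{corrections} and play no role in the proof of Theorem~\ref{main}. Take $T=1$, $\Omega=[0,\ell]$, $\theta=0$, $K_1(x,y)=g(x)g(y)$, and $K_2\equiv1$. The source condition holds, and the right-hand side of \eqref{original} is $C_3h/\lambda$. In each example $\rho$ is independent of time and $\rho q$ is constant, so \eqref{flow} holds. (The theorem imposes no boundary condition.)

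The space $\mathcal H_{K_1}$ is spanned by the unit vector $g$, and $\mathcal H_{K_2}$ consists of constants. Hence $\widehat\theta=(cg,0)$ and the error is $|c|$, where
\[
c=\frac{\langle G,f^\delta\rangle_\delta}{\|G\|_\delta^2+\lambda},\qquad G=A^\delta(g,0).
\]
Moreover $f^\delta=r$ is given by \eqref{r}, which is valid for any difference rule.

\begin{example}[{\bf Zero extension in time}]\label{ex-time}
Let $\ell=1$, $\rho\equiv1$, $U=0$, and $g(x)=(1-x)^2/2$. Since $g'(1)=0$, we have $G\equiv1$ whichever rule is used at $n=N$. With the printed rule at $l=L$, the data equal $-L$ on the last time row and vanish elsewhere. Thus $c=-1/(1+\lambda)$ for every mesh. The error tends to $1$ as $\lambda\to0$, contradicting \eqref{original} and \eqref{original-rate}.
\end{example}

\begin{example}[{\bf Zero extension in space}]\label{ex-space}
Let $\ell=1$, $\rho=x+\frac12$, $g(x)=x$, and $U(s)=s\log s$ on $[\frac12,\frac32]$, so that $q=1/\rho$. Use the backward rule at $l=L$ and the printed rule at $n=N$. For $n<N$ we have $G=1$ and $f^\delta=0$. On the last column, whose total weight is $3/(2N)$, we have $G=-3N/2$ and $f^\delta=N+\frac23$. Hence $c\to-\frac23$ as $N\to\infty$ with $\lambda$ bounded.
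\end{example}

\begin{example}[{\bf The printed constant $C_3$}]\label{ex-constant}
Use the differences of Section~\ref{setting} and let $\ell\to0$. Take $g(x)=x$ and $\rho=e^{x/\ell}+s_0$, where $s_0=\ell^{-1}-e+1$ makes the mass one. On the range of $\rho$, prescribe $U''(s)=[\ell s(s-s_0)]^{-1}$, so that $\rho q=\ell^{-2}$. This range has length $e-1$ and $U''=O(1)$ on it, so $U$ can be chosen with $\|U\|_{C_b^2}=O(1)$.

Let $N=2$, $L\ge1/\ell$, and $\lambda=\ell^{-2}$. Then $G=\delta_x\rho=d/\ell$ at all nodes, with $d=2(e-\sqrt e)$, and
\[
\langle G,f^\delta\rangle_\delta=\tfrac d2\,(5\sqrt e-3e)\,\ell^{-3}\ne0,\qquad\|G\|_\delta^2\sim d^2\ell^{-2}.
\]
Therefore $|c|\asymp\ell^{-1}$. On the other hand, $\kappa=O(1)$, $M_0=O(\ell^{-1})$, $M_2=O(\ell^{-2})$, and $h=O(\ell)$. The printed constant $|Q|\kappa M_0^2M_2(1+\|U\|_{C_b^2})$ is $O(\ell^{-3})$, so \eqref{original} would give $|c|=O(1)$.
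\end{example}

\end{document}
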